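\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Forced Failures: A Short Proof of the\\ SPARe Failure-Count Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fault-tolerance scheme SPARe stores each of $N$ data shards on $r$ of $N$ GPU groups, so that no two shards have more than one group in common. Its main theorem says that, for fixed $r\ge2$ and groups failing in uniformly random order, the expected number of failures until some shard is lost is asymptotic to $\frac{\Gamma(1/r)}{r}N^{1-1/r}$. The original proof relies on a Poisson limit theorem for exchangeable trials. We give a self-contained proof that uses independence, one union bound, and a linear recurrence, and takes no limits. It also proves more: for every $N$, the formula is a lower bound and its error is at most $r^5$. Consequently the asymptotic formula holds uniformly in $r$. For fixed $r$ and minimum-movement reordering, we also give a short proof of SPARe's computation-overhead formula, up to an error $O_r(N^{-1/r})$.
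\end{abstract}

\section{Introduction}\label{sec:intro}

A training job on a very large GPU cluster sees frequent failures, and restarting after each one can take more time than the training itself. SPARe \citep{spare} postpones restarts by storing each of $N$ data shards on $r$ of $N$ GPU groups. The job continues until some shard has lost all its copies. The basic quantity of the scheme is therefore the expected number $\mu(N,r)$ of failures up to that moment. The main theorem of \citet[Thm.~4.1 and App.~B.2]{spare} states that, for fixed $r\ge 2$ and a uniformly random failure order,
\begin{equation}\label{eq:source}
\mu(N,r)=\frac{\Gamma(1/r)}{r}\,N^{1-1/r}\,(1+o(1))\qquad(N\to\infty).
\end{equation}
Their formulas for computation overhead and optimal redundancy both build on it. The difficulty is that shards share groups, so their losses are dependent. There are two established ways to handle such dependence: Poisson approximation and correlation inequalities.

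Poisson approximation is the route of the original proof, which is the only proof of Eq.~\eqref{eq:source} we know of. It computes pairwise loss probabilities under sampling without replacement, verifies six hypotheses of a limit theorem of \citet{be}, and passes from a pointwise limit to the mean by Riemann sums. The last step also needs a tail bound uniform in $N$, which is not written out there.

Correlation inequalities offer a second route. With independent failures, the inequalities of \citet{harris} and \citet{jlr} bound the survival probability from below and above. The dependence is then handled inside two imported theorems. The upper bound is also vacuous when the failure probability is large, so that range needs separate treatment.

We give a direct argument that needs neither tool. Its only probabilistic idea is that, when failures are independent, conditioning on some groups having failed is the same as forcing them to fail. The contributions are:
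\begin{itemize}[leftmargin=*]
\item We prove Eq.~\eqref{eq:source} from first principles in under a page, with the relative error $o(1)$ improved to an additive error between $0$ and $r^5$ (Thm.~\ref{thm:mu}).
\item We deduce that Eq.~\eqref{eq:source} holds uniformly over all $r\ge2$ for which the placement exists (Cor.~\ref{cor:uniform}). This includes the value $r\approx\log_2N$ that \citet{spare} recommend.
\item For fixed $r$ and the controller of Sec.~\ref{sec:controller}, we prove their overhead formula up to $O_r(N^{-1/r})$ by two counting arguments (Thm.~\ref{thm:overhead}).
\end{itemize}

\section{Background}\label{sec:background}

\subsection{Shard Placement: At Most One Shared Host}\label{sec:placement}

There are $N$ groups and $N$ shard \emph{types}, both indexed by $0,\dots,N-1$. The groups that store type $i$ form its \emph{host set} $H_i$. Throughout, $r\ge2$.

\begin{definition}[\textbf{Linear placement}]
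A placement is \emph{linear} of redundancy $r$ if every type has $r$ hosts, every group hosts $r$ types, and $|H_i\cap H_j|\le1$ for $i\ne j$.
\end{definition}

SPARe uses the \emph{Golomb placement} $H_i=\{i-g_0,\dots,i-g_{r-1}\}\subseteq\mathbb Z_N$, where $g_0=0$ and the differences $g_a-g_b$ with $a\neq b$ are nonzero and distinct modulo $N$. This placement is linear. Indeed, group $w$ hosts the $r$ types $w+g_a$. If $w=i-g_a$ and $w'=i-g_b$ are distinct hosts of type $i$, then $w'-w=g_a-g_b$ determines $a$, and hence determines $i=w+g_a$.

\subsection{Node Failures and Wipe-Out}\label{sec:failures}

Groups fail one at a time in uniformly random order, as they do when their lifetimes are independent with a common exponential law. A type is \emph{wiped out} once all its hosts have failed. Let $F$ be the number of failures up to and including the first wipe-out, and put
\[
\mu=\mu(N,r):=\mathbb E[F]=\sum_{k=0}^{N}\Pr(F>k).
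\]
We abbreviate
\[
\gamma:=\frac{\Gamma(1/r)}{r}=\Gamma(1+1/r)=\int_0^\infty e^{-x^r}\,dx,
\qquad \mu_0:=\gamma N^{1-1/r}.
\]
Here $\gamma<1$, because $\Gamma$ is strictly convex and $\Gamma(1)=\Gamma(2)=1$.

\subsection{Adaptive Reordering: Moving as Little as Possible}\label{sec:controller}

This subsection is needed only for Thm.~\ref{thm:overhead}. It states in precise form the controller of \citet[App.~D]{spare}.

Group $w$ keeps its types in an ordered stack, initially $w+g_0,\dots,w+g_{r-1}$. After $k<F$ failures, the \emph{all-reduce stack} $S_k$ is the least $s$ such that every type can be assigned to a surviving host with at most $s$ types per group. It is nondecreasing in $k$, with $S_0=1$ and
\begin{equation}\label{eq:capacity}
c(k):=\Big\lceil\frac{N}{N-k}\Big\rceil\le S_k\le r.
\end{equation}
The first $S_k$ stack positions of the survivors are the \emph{slots}. The controller assigns the types to distinct slots on their hosts, minimizing the number of types whose slot does not already hold them. It writes each type into its slot and leaves unassigned slots unchanged. The remaining types of each group fill its later positions.

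A type that occupies exactly one slot is a \emph{singleton}. Let $q_k=1$ if the $(k+1)$th group to fail has a singleton in one of its slots, and $q_k=0$ otherwise. This indicator counts the extra \emph{patch compute} caused by that failure. The average computation overhead is
\begin{equation}\label{eq:sbar}
\overline S(N,r):=\frac1{\lfloor\mu\rfloor}\sum_{k=0}^{\lfloor\mu\rfloor-1}\mathbb E[\,S_k+q_k\mid F>k\,].
\end{equation}
This is the average used by \citet[App.~B.3]{spare}. We make the conditioning explicit because $S_k$ is undefined after a wipe-out.

\section{Forced Failures: Key Ideas}\label{sec:ideas}

Suppose each group fails independently with probability $t$. If the host sets were disjoint, all types would survive with probability $(1-t^r)^N$, and the integral of this function already gives the constant in Eq.~\eqref{eq:source}. So one question remains:
\begin{center}
\emph{How much does the sharing of hosts change the survival probability?}
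\end{center}
We answer it by adding the types one at a time.
\begin{itemize}[leftmargin=*]
\item To account for a new type, force its $r$ hosts to fail and look at the earlier types.
\item Forcing cannot rescue an earlier type. It destroys one only if that type shares a host with the new type and has already lost its other $r-1$ hosts.
\item Each new type therefore multiplies the survival probability by $1-t^r$, up to a small nonnegative error. The errors are small enough to be summed and then integrated over all of $[0,1]$.
\end{itemize}

\section{Theoretical Analysis}\label{sec:theory}

Sec.~\ref{sec:count} gives the complete proof of the main theorem, and Sec.~\ref{sec:overhead} treats the overhead.

\subsection{Results on the Failure Count}\label{sec:count}

\begin{theorem}[\textbf{Failure Count with Bounded Error}]\label{thm:mu}
For every linear placement of redundancy $r\ge2$ on $N$ groups that fail in uniformly random order,
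\[
\boxed{\;0\;\le\;\mu(N,r)-\frac{\Gamma(1/r)}{r}\,N^{1-1/r}\;\le\;r^5.\;}
\]
In particular, Eq.~\eqref{eq:source} holds.
\end{theorem}

\begin{proof}
Let the random set $B$ contain each group independently with probability $t\in(0,1)$. Call a set of groups \emph{$i$-safe} if it contains none of $H_0,\dots,H_{i-1}$, and let $R_i=R_i(t)$ be the probability that $B$ is $i$-safe. Given $|B|=k$, the set $B$ is distributed as the first $k$ failures, so $R_N=\sum_k\binom Nk t^k(1-t)^{N-k}\Pr(F>k)$. Each binomial weight has integral $1/(N+1)$ over $[0,1]$, hence
\begin{equation}\label{eq:mean}
\mu=(N+1)\int_0^1R_N\,dt.
\end{equation}

\emph{Step 1. Add one type.} For a fixed set $X$ of groups, $B\cup X$ is independent of the event $X\subseteq B$ and equals $B$ on that event. Since subsets of $i$-safe sets are $i$-safe,
\begin{equation}\label{eq:force}
\Pr(X\subseteq B,\ B\text{ is $i$-safe})=t^{|X|}\Pr(B\cup X\text{ is $i$-safe})\le t^{|X|}R_i.
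\end{equation}
For $X=H_i$, the equality reads $R_i-R_{i+1}=t^r(R_i-\varepsilon_i)$, where $\varepsilon_i$ is the probability that $B$ is $i$-safe but $B\cup H_i$ is not. On that event, $B$ contains $H_j\setminus H_i$ for some $j<i$ such that $H_j$ meets $H_i$. There are at most $r(r-1)$ such sets, each of size $r-1$. Applying Eq.~\eqref{eq:force} to each of them gives $\varepsilon_i\le r(r-1)t^{r-1}R_i$. Thus
\begin{equation}\label{eq:step}
0\le R_{i+1}-(1-t^r)R_i\le r(r-1)\,t^{2r-1}R_i.
\end{equation}

\emph{Step 2. Sum over the types.} A host set meets at most $r^2$ host sets, itself included. So we can greedily choose at least $i/r^2$ disjoint sets among $H_0,\dots,H_{i-1}$, and independence gives
\begin{equation}\label{eq:pack}
R_i\le(1-t^r)^{i/r^2}.
\end{equation}
Multiply Eq.~\eqref{eq:step} by $(1-t^r)^{N-1-i}$ and sum over $0\le i<N$. The middle term telescopes, with $R_0=1$. On the right, use Eq.~\eqref{eq:pack} and $N-1-i+i/r^2\ge a:=(N-1)/r^2$. We obtain
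\begin{equation}\label{eq:compare}
0\le R_N-(1-t^r)^N\le Nr(r-1)\,t^{2r-1}(1-t^r)^{a}.
\end{equation}

\emph{Step 3. Integrate.} Substituting $u=t^r$ and using $a+1\ge(N+1)/r^2$,
\[
\int_0^1t^{2r-1}(1-t^r)^a\,dt=\frac1{r(a+1)(a+2)}\le\frac{r^3}{(N+1)^2}.
\]
With $I:=\int_0^1(1-t^r)^N\,dt$, Eqs.~\eqref{eq:mean} and~\eqref{eq:compare} now give $0\le\mu-(N+1)I\le r^5-r^4$. Finally, $I\le\int_0^\infty e^{-Nt^r}dt=\gamma N^{-1/r}$, while the substitution $1-t^r=e^{-u}$ and the bound $1-e^{-u}\le u$ give
\[
I=\frac1r\int_0^\infty e^{-(N+1)u}(1-e^{-u})^{1/r-1}\,du
\ge\frac1r\int_0^\infty e^{-(N+1)u}u^{1/r-1}\,du=\gamma(N+1)^{-1/r}.
\]
Hence $\mu_0\le(N+1)I\le\mu_0+1$, and the theorem follows.
\end{proof}

The formula $\mu_0$ thus never overestimates the expected failure count. We have not optimized the constant $r^5$, and simulations suggest that the true error is much smaller. Of the $55$ Monte-Carlo averages in \citet[App.~C]{spare}, $52$ exceed $\mu_0$, by at most $6.5$. The other three, each an average of $1000$ trials, fall below it by at most $1.2$.

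The same estimates cover redundancy that grows with $N$.

\begin{corollary}[\textbf{Uniformity in the Redundancy}]\label{cor:uniform}
Under the assumptions of Thm.~\ref{thm:mu}, $\mu/\mu_0\to1$ as $N\to\infty$, uniformly over all $r\ge2$ and all linear placements.
\end{corollary}

\begin{proof}
We have $\gamma\ge\int_0^1e^{-x^r}dx\ge1/e$, so $\mu_0\ge\sqrt N/e$. If $r\le N^{1/11}$, Thm.~\ref{thm:mu} gives $1\le\mu/\mu_0\le1+eN^{-1/22}$. If $r>N^{1/11}$, Eqs.~\eqref{eq:mean} and~\eqref{eq:pack} give
\[
\mu_0\le\mu\le(N+1)\int_0^\infty e^{-Nt^r/r^2}\,dt=(1+1/N)\,r^{2/r}\mu_0,
\]
and $r^{2/r}\to1$ uniformly in this range.
\end{proof}

\subsection{Results on the Computation Overhead}\label{sec:overhead}

Following \citet[Thm.~4.2]{spare}, put $n_k:=c(k)(N-k)$ and $\rho_k:=\max\{0,2N-n_k\}/n_k$. Their estimates for the overhead are made for fixed $r$, and so are ours.

\begin{theorem}[\textbf{Overhead at Fixed Redundancy}]\label{thm:overhead}
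Fix $r\ge2$. For a Golomb placement, a uniformly random failure order, and the controller of Sec.~\ref{sec:controller}, as $N\to\infty$,
\[
\boxed{\;\overline S(N,r)=\frac1{\lfloor\mu\rfloor}\sum_{k=0}^{\lfloor\mu\rfloor-1}\big(c(k)+\rho_k\big)+O_r(N^{-1/r}).\;}
\]
If the patch terms $q_k$ are omitted from Eq.~\eqref{eq:sbar}, the average is at least $\frac1{\lfloor\mu\rfloor}\sum_{k<\lfloor\mu\rfloor}c(k)$ and exceeds it by $O_r(N^{-1/r})$.
\end{theorem}

\begin{proof}[Proof outline]
Split each type evenly among its surviving hosts. A survivor then has load at most $2$, unless more than $r$ of the groups it shares a type with have failed, which is unlikely to happen anywhere. While the all-reduce stack is $2$, there are exactly $2k$ singletons, so the patch probability lies between $\rho_k$ and $2\rho_k$. App.~\ref{app:proofs} gives the complete argument.
\end{proof}

\paragraph{Scope of the overhead formula}
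For fixed $r$, both sides of the formula are $2+O_r(N^{-1/r})$, and the $\rho_k$ terms contribute no more than the order of the error. In fact $\rho_k$ is not the exact patch probability. If $w$ fails first, the two singletons lie on the distinct groups $w\pm g_1$, so that $\Pr(q_1=1)=2\rho_1$. We make no claim about the overhead for growing $r$, or about the approximate optimization of $r$ in \citet[Thm.~4.3]{spare}.

\section{Related Works}\label{sec:related}

The formulas proved here are due to \citet{spare}. The number of component failures that a system withstands is a classical subject of reliability theory \citep{rsw}. Gamma-function asymptotics of this kind go back to the birthday problem of \citet{kn}, and \citet{casanova} computed the mean failure count for traditional replication. The Beta-integral step in Eq.~\eqref{eq:mean} is standard. For example, \citet[Thm.~10]{fkm} use it for storage systems made of disjoint clusters, where no overlap arises.

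The closest earlier argument is the proof of Janson's inequality by \citet{bs}; see also \citet{rw}. From it we take the idea of adding one event at a time and applying a union bound to the overlapping events. That proof splits the earlier events into two classes, invokes Harris's inequality, and exponentiates. Here Eq.~\eqref{eq:force}, a one-line special case of Harris's inequality, gives both sides of the recurrence. Keeping the factor $R_i$ in an additive error then allows direct integration.

The lower bound in Eq.~\eqref{eq:compare} is the minimal-cut bound of \citet{ep}. Complementary upper bounds for general coherent systems were given by \citet{fk} and \citet{bk}. None of these results is assumed above. In App.~\ref{app:proofs}, the reduction to Hall's theorem and the idea of counting singletons follow \citet{spare}. Verifying Hall's condition by a fractional assignment is a standard device, which here replaces their case analysis and Chernoff bound.

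\section{Conclusion}

The failure-count formula of SPARe follows from one recurrence, obtained by forcing the hosts of one type to fail. For every linear placement under uniformly random failures, the formula is a lower bound with error at most $r^5$, and it is asymptotically exact uniformly in $r$. The overhead formula also has a short proof when $r$ is fixed. Determining the overhead when $r$ grows with $N$ is left open.

\appendix

\section{Proofs for the Computation Overhead}\label{app:proofs}

\subsection{Two Counting Lemmas}

We use the theorem of \citet{hall}: a finite bipartite graph has a matching that covers its left side if every set of $m$ left vertices has at least $m$ adjacent right vertices. Call two distinct groups \emph{neighbors} if they host a common type. In a linear placement, neighbors share exactly one type, and each group has $r(r-1)$ neighbors.

\begin{lemma}\label{lem:load}
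If $F>k$ and every survivor has at most $r$ failed neighbors after $k$ failures, then $S_k\le2$.
\end{lemma}

\begin{proof}
Let $f_i\le r-1$ be the number of failed hosts of type $i$. Let this type send load $1/(r-f_i)$ to each surviving host. Since $(1+f)(r-f)=r+f(r-1-f)\ge r$ for $0\le f\le r-1$, a survivor $w$ receives
\[
\sum_{i:\,w\in H_i}\frac1{r-f_i}\le\sum_{i:\,w\in H_i}\frac{1+f_i}{r}
=1+\frac{\#\{\text{failed neighbors of }w\}}{r}\le2.
\]
Any $m$ types send total load $m$, so together they have at least $m/2$ surviving hosts. Apply Hall's theorem with the types on the left and two copies of each survivor on the right.
\end{proof}

\begin{lemma}\label{lem:single}
For a Golomb placement and the controller of Sec.~\ref{sec:controller}, if $F>k\ge1$ and $S_k=2$, then there are exactly $2k$ singletons after the $k$th reordering.
\end{lemma}

\begin{proof}
By monotonicity and Eq.~\eqref{eq:capacity}, $S_1=\dots=S_k=2$. Initially each type appears exactly twice among the first two stack positions. A failure only removes appearances.

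Suppose the controller assigns a type to a slot that does not already hold it. Then every slot that does hold it is assigned to another type, since otherwise using that slot would lower the cost. These slots are overwritten, so the type ends up in exactly one slot. No other kind of assignment creates an appearance.

Each of the $N$ types therefore occupies one or two of the $2(N-k)$ slots. The number of singletons is $2N-2(N-k)=2k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:overhead}}

\begin{proof}
For $k=0$ we have $S_0=c(0)=1$ and $q_0=\rho_0=1$. Let $1\le k<\lfloor\mu\rfloor$. All estimates below are uniform in such $k$. By Thm.~\ref{thm:mu}, $k/N\le(\gamma+o(1))N^{-1/r}$. For large $N$ this gives $c(k)=2$ and $\rho_k=k/(N-k)=O_r(N^{-1/r})$.

Any $m$ given groups are all among the first $k$ failures with probability at most $(k/N)^m$. A union bound over the types gives
\[
\Pr(F>k)\ge1-N(k/N)^r\ge1-\gamma^r-o(1),
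\]
which is bounded away from $0$ because $\gamma<1$. By Lem.~\ref{lem:load}, if $F>k$ and $S_k>2$, then some group has at least $r+1$ failed neighbors. Hence
\begin{equation}\label{eq:bad}
\Pr(S_k>2\mid F>k)\le\frac{N\binom{r(r-1)}{r+1}(k/N)^{r+1}}{\Pr(F>k)}=O_r(N^{-1/r}).
\end{equation}
With Eq.~\eqref{eq:capacity}, this gives $0\le\mathbb E[S_k\mid F>k]-c(k)=O_r(N^{-1/r})$. Averaging over $k$ proves the claim without patch terms.

Now condition on any history of $k$ failures and reorderings with $F>k$ and $S_k=2$. By Lem.~\ref{lem:single}, between $k$ and $2k$ survivors have a singleton in one of their two slots. The next failure is uniform among the $N-k$ survivors, so the conditional probability that $q_k=1$ lies in $[\rho_k,2\rho_k]$. Together with Eq.~\eqref{eq:bad} and $\rho_k=O_r(N^{-1/r})$, this yields
\[
\mathbb E[S_k+q_k\mid F>k]=c(k)+\rho_k+O_r(N^{-1/r}).
\]
Averaging over $k$ completes the proof.
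\end{proof}

\end{document}
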